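# Tracked Lazy-Subspace Zeroth-Order Estimator: Sharp Noise-Dominated Rates at Every Smoothness Order $p\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic dimension zeroth-order estimator (SDZE) of Liang and Gao trains physics-informed neural networks by paired loss evaluations in a lazily refreshed subspace. With $P$ parameters, their convergence theorem needs order $P^2\varepsilon^{-4}$ evaluations to certify an $\varepsilon$-stationary point. We consider losses with initial gap at most $\Delta$, gradient-noise variance at most $\sigma^2$, a $\rho$-Lipschitz derivative of order $p\ge2$, and Hessian between $-A$ and $A$ for a fixed matrix $A$. We show that a modified update reaches expected gradient norm $\varepsilon$ in
$$
O\Big(\frac{\sigma^2\Delta}{\varepsilon^4}\sum_i\min\{\lambda_i(A),\,\rho^{1/p}\varepsilon^{1-1/p}\}\Big)
$$
evaluations. We prove a matching lower bound for all randomized algorithms, with unlimited reuse of samples. The bounds take this form when noise dominates, the effective dimension exceeds a squared logarithm, and eigenvalues below order $\varepsilon^2/\Delta$ do not dominate the sum. The optimal rate is then $P\varepsilon^{-3-1/p}$ for a flat spectrum. It is $\varepsilon^{-4+(1-1/p)(1-1/\gamma)}$, independently of $P$, for eigenvalues $i^{-\gamma}$ with $\gamma>1$. Gaussian directions regenerated from seeds need no further assumption. Layer-wise low-rank directions give the same rates if the noise covariance has a fixed upper bound of trace $\sigma^2$.

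## 1. Introduction

Physics-informed neural networks (PINNs) for high-dimensional equations can be too large for reverse-mode differentiation. Sampling the differential operator lowers the cost of the residual, but it makes the loss random. Zeroth-order (ZO) methods train on such a loss using forward evaluations alone.

Liang and Gao [1] combine two devices in SDZE. Common-random-number synchronization (CRNS) evaluates both sides of a finite difference on one sample. Layer-wise low-rank subspaces [2], each kept for many steps, make the perturbations cheap. Their full-gradient bound has order $P^2\varepsilon^{-4}$ at best, and it contains a penalty that grows with the refresh period.

Full-space two-point descent needs $O(P\varepsilon^{-4})$ evaluations [3]. Xia and Yuan [4] proved this order necessary in high dimension when no smoothness beyond a Lipschitz gradient is assumed. Spectral conditions can replace $P$ by a Hessian trace [5–9]. With stochastic gradients, higher smoothness lowers the exponent from $4$ to $3+1/p$ [10–12].

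These two gains are hard to obtain together. Exploiting smoothness requires long extrapolation steps, and the Euclidean length of a random ZO step grows with $P$. Moreover, once the iterate has moved in a subspace, both the gradient and the noise depend on that subspace. We know of no earlier bound for stochastic nonconvex ZO stationarity that combines the spectrum with smoothness of order $p\ge3$.

We keep CRNS and lazy refresh and change the update inside each subspace. Our contributions are the following.

- **Noise control in a reused subspace.** With Gaussian directions, suitably chosen probes have noise independent of $P$ under the variance condition of [1] alone.
- **Coverage without a dimension ratio.** If the number of directions exceeds a constant times the effective dimension plus a logarithm, the subspace captures the gradient throughout a refresh block.
- **Convergence at every smoothness order.** Theorem 4.4 gives a full-gradient bound for every $p\ge2$ and every Hessian envelope. It has no coverage factor and no drift penalty.
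- **A matching lower bound.** In the regime of Corollary 4.6, no algorithm improves the rate by more than a constant factor.

Section 2 states the model, Section 3 the method, and Section 4 the results. Section 5 concludes. Appendix A discusses related techniques, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbb B$ for the unit ball of $\mathbb R^P$, and $\|w\|_S^2=w^\top Sw$. For $m\in\mathbb R^q$, put $|m|_1=q^{-1}\sum_i|m_i|$. Signs are taken entrywise, with $\operatorname{sign}0=0$. Positive constants $c,C$ depend only on $p$ and may change from line to line.

### 2.2 Loss, noise and oracle

The sampled loss is $\widetilde\ell_\omega=\mathcal L+\eta_\omega$ on $\mathbb R^P$. The following conditions are assumed at every point.

- **(A1)** $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$, and $-A\preceq\nabla^2\mathcal L\preceq A$ for a fixed matrix with eigenvalues $\beta=\lambda_1\ge\dots\ge\lambda_P\ge0$, where $\beta>0$.
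- **(A2)** For an integer $p\ge2$, the derivative $\nabla^p\mathcal L$ is $\rho$-Lipschitz, where $\rho>0$.
- **(A3)** The field $\eta_\omega$ is $C^1$ with mean zero, and $\mathbb E\|\nabla\eta_\omega\|^2\le\sigma^2$, where $\sigma>0$.

For $A=\beta I$ and $p=2$, these are the regularity hypotheses of [1], with smoothness understood as a Lipschitz gradient. For low-rank directions we also assume

- **(A4)** $\mathbb E[\nabla\eta_\omega\nabla\eta_\omega^\top]\preceq\Sigma$ for a fixed $\Sigma$ with $\operatorname{tr}\Sigma\le\sigma^2$.

Let $\omega_1,\omega_2,\dots$ be independent samples. One *evaluation* returns $\widetilde\ell_{\omega_j}(\theta)$ for an adaptively chosen pair $(\theta,j)$. An index may be reused any number of times.

Define the effective dimension, the curvature threshold and the truncated trace by
$$
k(\mu)=\sum_i\min\{1,\lambda_i/\mu\},\qquad
\mu_\varepsilon=\min\{\beta,\rho^{1/p}\varepsilon^{1-1/p}\},\qquad
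\tau_\varepsilon=\mu_\varepsilon k(\mu_\varepsilon).
$$
Thus $\tau_\varepsilon=\sum_i\min\{\lambda_i,\rho^{1/p}\varepsilon^{1-1/p}\}$.

### 2.3 The lazy-refresh bound for SDZE

Let SDZE take $T$ steps of size $\alpha$ in subspaces of dimension $q$, with coverage $\kappa\le q/P$. The bound in [1] on the mean squared gradient contains the terms
$$
\frac{16\Delta}{\kappa\alpha T}+\frac{8\beta\alpha\sigma^2q(q+2)}{\kappa}.
$$
Their sum is at most $\varepsilon^2$ only if $T\ge512P^2\beta\sigma^2\Delta\varepsilon^{-4}$.

## 3. Method

Choose an accuracy $\varepsilon$, a curvature level $\mu$ and a number of directions $q$. Set
$$
D=\frac\varepsilon\mu,\qquad n=1+\Big\lceil\frac\beta\mu\Big\rceil,\qquad
B=1+\Big\lfloor\frac{\sigma^2}{n\varepsilon^2}\Big\rfloor,\qquad 0<h\le\frac1{nq}.
$$
Here $D$ is the radius of a block, $n$ its number of steps, $B$ the batch size and $h$ the finite-difference radius.

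### 3.1 Subspaces and refresh

Each block draws independent vectors $v_0,\dots,v_q\in\mathbb R^P$ in one of two ways.

- **(G)** $v_1,\dots,v_q\sim\mathcal N(0,I)$ and $v_0\sim\mathcal N(0,I/q)$.
- **(LR)** In each layer, $v_i$ for $i\ge1$ is the outer product of two standard Gaussian vectors, all independent. Also $v_0=0$.

The block starts at a point $\theta$ and visits points $\theta+\mathcal Qz$, where
$$
\mathcal Qz=z_0v_0+\frac1q\sum_{i=1}^qz_iv_i,\qquad z\in\mathbb R^{q+1}.
$$

### 3.2 CRNS-coupled tangential estimator

Under (A3), the noise gradient may point along the displacement $\mathcal Qz$. Its component along $v_i$ can then have order $\sigma\sqrt{P/q}$. We therefore probe along
$$
d_i(z)=z_0v_i-z_iv_0,\qquad 1\le i\le q.
$$
In case (G), these directions are independent of $\mathcal Qz$ for each fixed $z$.

Let $\widehat\delta_i(z)$ be the average, over $B$ fresh samples, of
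$$
\frac{\widetilde\ell_\omega(\theta+\mathcal Qz+hd_i(z))-\widetilde\ell_\omega(\theta+\mathcal Qz-hd_i(z))}{2h}.
$$
It estimates $\Omega_i(z)=\langle d_i(z),\nabla\mathcal L(\theta+\mathcal Qz)\rangle$. Note that $\Omega(0)=0$.

### 3.3 Tracking within a block

Let $L_1,\dots,L_{p+2}$ be the Lagrange polynomials for the nodes $1,\dots,p+2$. Put
$$
c_{aa'}=n\,[L_a(1/n)-L_a(0)]\,L_{a'}(0).
$$
Then $|c_{aa'}|\le C$. Every bivariate polynomial $\phi$ of degree at most $p+1$ satisfies
$$
n[\phi(1/n,0)-\phi(0,0)]=\sum_{a,a'=1}^{p+2}c_{aa'}\phi(a,a').\tag{1}
$$

> **Algorithm 1 (tracked lazy-subspace training).** For $s=0,\dots,J-1$:
>
> 1. Set $\theta=\theta_s$, draw $v_0,\dots,v_q$, and put $z^0=0$ and $m^0=0\in\mathbb R^q$.
> 2. For $j=0,\dots,n-1$, draw $\nu^j$ uniformly from $[-D,D]^{q+1}$ and set
> $$w^j=D\,(1,-\operatorname{sign}m^j),\qquad z^{j+1}=z^j+w^j/n,$$
> $$m^{j+1}=m^j+\frac1n\sum_{a,a'}c_{aa'}\,\widehat\delta(z^j+aw^j+a'\nu^j).$$
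> 3. Set $\theta_{s+1}=\theta_s+\mathcal Qz^n$.
>
> Return the point $\widehat\theta=\theta_s+\mathcal Qz^j$ of block $s$, with $(s,j)$ uniform on $\{0,\dots,J-1\}\times\{1,\dots,n-1\}$.

One subspace serves $F=(p+2)^2nqB$ paired evaluations.

### 3.4 Matrix-free forward evaluation

The output index can be drawn in advance, and the directions can be regenerated from seeds. The persistent state beyond the parameters is then $O(q)$ numbers.

In case (LR), every layer perturbation is $UZV^\top$ with a diagonal $q\times q$ core, so the contractions of [1] apply. In case (G), regenerating a perturbation costs $O(Pq)$ operations. Neither case uses the eigenvectors of $A$ or the matrix $\Sigma$.

## 4. Theoretical analysis

In Sections 4.1–4.4, assume (A1)–(A3) in case (G) and (A1)–(A4) in case (LR). For a sufficiently large $C_0=C_0(p)$, assume also
$$
\mu\ge\mu_\varepsilon,\qquad q\ge C_0\,(k(\mu)+\log n).\tag{2}
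$$
The three propositions concern one block and are conditional on its starting point $\theta$.

### 4.1 Noise in a reused subspace

Define the mean noise variance of the probes by
$$
\Xi(z)=\frac1q\sum_{i=1}^q\mathbb E_\omega\Big[\frac{\eta_\omega(\theta+\mathcal Qz+hd_i(z))-\eta_\omega(\theta+\mathcal Qz-hd_i(z))}{2h}\Big]^2 .
$$

**Proposition 4.1 (probe noise).** Every point $z=z^j+aw^j+a'\nu^j$ used by Algorithm 1 satisfies $\mathbb E\,\Xi(z)\le C\sigma^2D^2$.

### 4.2 Tracking error

**Proposition 4.2 (accuracy of the tracker).** For $0\le j\le n$,
$$
\mathbb E|m^j-\Omega(z^j)|_1\le C\varepsilon D\sqrt{j/n}.
$$

### 4.3 Coverage throughout a block

Write $|g|_{\mathcal Q}=q^{-1}\sum_{i=1}^q|\langle v_i,g\rangle|$.

**Proposition 4.3 (adaptive coverage).** Let $z$ be random with $\|z\|_\infty\le D$, and let $g=\nabla\mathcal L(\theta+\mathcal Qz)$. Then, however $z$ depends on the directions,
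$$
\mathbb E\big[\,|g|_{\mathcal Q}-3|\langle v_0,g\rangle|\,\big]\ge\tfrac16\mathbb E\|g\|-C\varepsilon .
$$

This inequality replaces both the coverage factor and the drift estimate of [1].

### 4.4 Full-gradient bound for lazy subspaces

**Theorem 4.4 (full-space lazy-refresh bound).** Under the assumptions above, Algorithm 1 satisfies
$$
\mathbb E\|\nabla\mathcal L(\widehat\theta)\|\le\frac{12\mu\Delta}{\varepsilon J}+C\varepsilon .\tag{3}
$$
Run at accuracy $\varepsilon/C$, it therefore achieves $\mathbb E\|\nabla\mathcal L(\widehat\theta)\|\le\varepsilon$ with $O(1+\mu\Delta/\varepsilon^2)$ refreshes and at most
$$
Cq\Big(1+\frac{\mu\Delta}{\varepsilon^2}\Big)\Big(1+\frac\beta\mu+\frac{\sigma^2}{\varepsilon^2}\Big)\tag{4}
$$
evaluations.

Small subspaces are allowed. Suppose $A=\beta I$, $2C_0\le q\le P$ and $\varepsilon^2\le\min\{\beta\Delta,\sigma^2\}$. Taking $\mu=2C_0P\beta/q$ gives $O(P\beta\sigma^2\Delta\varepsilon^{-4})$, a factor $P$ below Section 2.3. Larger subspaces permit $\mu=\mu_\varepsilon$ and improve the exponent.

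### 4.5 Minimax optimality

For a sufficiently large $C_1=C_1(p)$, let $k'$ be the part of the sum $k(\mu_\varepsilon)$ that comes from indices with $\min\{\lambda_i,\mu_\varepsilon\}\ge C_1\varepsilon^2/\Delta$. Put
$$
\Upsilon=\log\big(2+\mu_\varepsilon\Delta/\varepsilon^2+\sigma/\varepsilon\big).
$$

**Theorem 4.5 (lower bound with sample reuse).** There are constants $c,C_2>0$, depending only on $p$, with the following property. Suppose $k'\ge C_2\Upsilon^2$. Consider any randomized algorithm that makes at most
$$
N\le c\,k'\mu_\varepsilon\,\sigma^2\Delta\,\varepsilon^{-4}
$$
evaluations. On some instance satisfying (A1)–(A4), its output has gradient norm greater than $2\varepsilon$ with probability at least $3/4$. The algorithm may know $A$ and $\Sigma$, and may query or output any point.

**Corollary 4.6 (sharp rates).** Suppose $k'\ge C_2\Upsilon^2$, $k(\mu_\varepsilon)=O(k')$ and $\sigma^2\mu_\varepsilon\ge\beta\varepsilon^2$. Under (A1)–(A3), with or without (A4), the minimax number of evaluations needed for expected gradient norm at most $\varepsilon$ is
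$$
\Theta\big(\tau_\varepsilon\,\sigma^2\Delta\,\varepsilon^{-4}\big).
$$
In particular, fix $\beta,\rho,\sigma,\Delta$ and let $\varepsilon$ be sufficiently small.

1. If $A=\beta I$ and $P\ge C\log^2(1/\varepsilon)$, the complexity is $\Theta(P\rho^{1/p}\sigma^2\Delta\,\varepsilon^{-3-1/p})$.
2. If $\lambda_i=\beta i^{-\gamma}$ for a fixed $\gamma>1$ and $P\ge(\beta/\mu_\varepsilon)^{1/\gamma}$, it is $\Theta(\varepsilon^{-4+(1-1/p)(1-1/\gamma)})$, with constants independent of $P$.

## 5. Conclusions

In the regime of Corollary 4.6, smoothness and curvature enter the optimal cost through one quantity, the trace of $A$ truncated at $\rho^{1/p}\varepsilon^{1-1/p}$. Paired evaluations in lazily refreshed subspaces attain this cost. Further reuse of samples cannot lower its order.

The upper bound concerns Algorithm 1 rather than the original SDZE update. It controls the expected gradient norm, whereas [1] controls its square. Our optimal tuning takes $q$ of the order of the effective dimension, so it saves memory only when the spectrum decays. We do not verify the global assumptions for a particular PINN, and we report no experiments. We do not claim optimality when the noise is small.

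## Appendix A. Extended related work

### A.1 Higher-order smoothness

Fang, Lin and Zhang [10] and Cutkosky and Mehta [11] obtain the exponent $7/2$ with stochastic gradients. He [12] obtains $3+1/p$ by multiple extrapolations. Our tracker adapts that idea and the path integration of Arjevani et al. [13]. The sign step follows [14]. Lemma B.1 is a mixed-derivative estimate of the classical kind treated by Nikol'skii [15].

### A.2 Spectral conditions and random subspaces

The two-sided envelope in (A1) is used in [7]. Akiyama [9] needs only a pointwise trace-norm bound, in a different noise model. Seed regeneration is used in [5], and diagonal cores appear in [16]. Cartis, Shao and Tansley [17] use subspace embeddings for cubic regularization with low-rank Hessians. The last step of Proposition 4.1 is a change of measure familiar from adaptive data analysis [18].

### A.3 Lower bounds

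Sequential hidden directions come from [19, 20]. Zhang et al. [21] prove joint dimension and accuracy bounds on a ball. The closest result is that of Xia and Yuan [4]. They charge a direction-estimation cost at each stage and match Gaussian noise to the signal to defeat sample reuse. Our proof shares both features.

Their samples are globally Lipschitz, which we do not require. Their basic construction needs dimension of order $\varepsilon^{-2}\log(1/\varepsilon)$. Decaying spectra leave far fewer usable dimensions, so we replace the chain by a smooth binary counter. Zhou, Liu and Suzuki [22] give a different multiscale construction for exact first-order oracles in fixed dimension.

## Appendix B. Detailed proofs

In B.1–B.6, put $k=k(\mu)$ and define $M=\min\{I,A/\mu\}$ spectrally. Then $\operatorname{tr}M=k$ and $A\preceq n\mu M$.

Let $E$ be the span of the eigenvectors of $A$ with eigenvalue above $\mu$, so $\dim E\le k$. For $w=e+b$ with $e\in E$ and $b\perp E$,
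$$
\|w\|_M^2=\|e\|^2+\|b\|_A^2/\mu .
$$
If $E\ne\{0\}$, then $\mu<\beta$, and (2) gives $\rho D^p\le\varepsilon$. We use (A2) only along $E$. Condition (A1) implies $|a^\top\nabla^2\mathcal L\,b|\le\|a\|_A\|b\|_A$.

### B.1 Proof of Proposition 4.1

Every query has $\|z\|_\infty\le KD$, where $K=2p+5$.

In case (LR), integration along the probe and (A4) give $\Xi(z)\le K^2D^2q^{-1}\sum_iv_i^\top\Sigma v_i$. Since $\mathbb Ev_iv_i^\top=I$, the claim follows.

In case (G), first fix a deterministic $z\in[-KD,KD]^{q+1}$. Then
$$
\operatorname{Cov}(d_i,\mathcal Qz)=\Big(\frac{z_0z_i}q-\frac{z_iz_0}q\Big)I=0,\qquad
\operatorname{Cov}(d_i,d_{i'})=\Big(z_0^2\mathbf 1_{i=i'}+\frac{z_iz_{i'}}q\Big)I .
$$
So $(d_1,\dots,d_q)$ is independent of $x=\theta+\mathcal Qz$. Its covariance has norm at most $S^2:=2K^2D^2$.

Condition on $x$, and let $\psi_\omega(d)=[\eta_\omega(x+hd)-\eta_\omega(x-hd)]/(2h)$. This function is odd in $d$, and $\mathbb E_\omega\|\nabla\psi_\omega(d)\|^2\le\sigma^2$. The Gaussian Poincaré inequality gives $\mathbb E\,\Xi\le\sigma^2S^2$.

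By Minkowski's inequality, $d\mapsto\|\psi_\omega(d)\|_{L^2(\omega)}$ is $\sigma$-Lipschitz. Hence $\sqrt\Xi$ is $\sigma/\sqrt q$-Lipschitz in $(d_1,\dots,d_q)$. Gaussian concentration gives
$$
\mathbb P\big(\sqrt\Xi>\sigma S(1+t)\big)\le e^{-qt^2/2}\qquad(t\ge0).
$$
Using $(1+t)^2\le2+2t^2$, we obtain
$$
\mathbb E\exp\Big(\frac{q\,\Xi(z)}{8\sigma^2S^2}\Big)\le2e^{q/4}.\tag{5}
$$

Now let $z=z^j+aw^j+a'\nu^j$. Given the directions and the past, its density is at most $(2D)^{-q-1}$. This is $K^{q+1}$ times the uniform density on $[-KD,KD]^{q+1}$. So (5) holds for this random $z$ with right side $2e^{q/4}K^{q+1}$. Jensen's inequality gives $\mathbb E\,\Xi(z)\le C\sigma^2D^2$. ∎

### B.2 Polynomial approximation in the $M$-norm

**Lemma B.1.** Let $\Lambda\ge1$ and $\|w_i\|_M\le\Lambda D$ for $i=1,2,3$. For every $x$, the function
$$
(t_1,t_2)\mapsto\langle w_3,\nabla\mathcal L(x+t_1w_1+t_2w_2)\rangle
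$$
on $[0,p+2]^2$ is a polynomial of degree at most $p$ plus a remainder. The supremum norm and Lipschitz constant of the remainder are at most $C\Lambda^{p+1}\varepsilon D$.

*Proof.* Split $w_i=e_i+b_i$ along $E\oplus E^\perp$. For $u,s\in\mathbb R^3$, put
$$
\phi(u,s)=\frac{\mathcal L(x+\sum_iu_ie_i+\sum_is_ib_i)}{\Lambda^{p+1}\varepsilon D}.
$$
Then $\nabla_u^p\phi$ is $C$-Lipschitz in $u$. Also $\|\nabla_s^2\phi\|\le C$, because $\|b_i\|_A^2\le\Lambda^2\varepsilon D$.

Let $T_0(u)$ be the Taylor polynomial of degree $p$ of $\phi(\cdot,0)$ at $u=0$. Let $T_i(u)$ be the corresponding polynomial when $s$ is the $i$th coordinate vector. Define
$$
\psi(u,s)=\phi(u,s)-T_0(u)-\sum_{i=1}^3s_i\,[T_i(u)-T_0(u)].
$$
The subtracted polynomial is affine in $s$ and has degree at most $p$ in $u$. So $\psi$ satisfies the same two derivative bounds as $\phi$.

Affine interpolation in $s$, followed by Taylor's theorem in $u$, shows that $\psi=O(1)$ on every fixed box. At each point of such a box, the Taylor polynomial of $\psi$ in $u$ is therefore bounded on a unit ball. Its coefficients are bounded by equivalence of norms. Thus $\nabla_u^j\psi=O(1)$ for $j\le p$. Since $p\ge2$, the Hessian $\nabla_u^2\psi$ is $O(1)$-Lipschitz in $u$ on fixed boxes.

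It remains to bound the mixed derivatives. Let $\Delta_\delta$ be the forward difference in $s_i$ with step $\delta\le1$. We have $\Delta_\delta^2\psi=O(\delta^2)$. A central difference in $u_j$ with step $\delta^{2/3}$ gives
$$
\partial_{u_j}\Delta_\delta^2\psi=O(\delta^2/\delta^{2/3}+\delta^{4/3})=O(\delta^{4/3}).
$$
The quotients $Q_\delta=\delta^{-1}\Delta_\delta\partial_{u_j}\psi$ therefore satisfy $Q_{2\delta}-Q_\delta=O(\delta^{1/3})$. Also $Q_1=O(1)$. Summing over dyadic $\delta$ gives $\partial_{s_i}\partial_{u_j}\psi=O(1)$.

All derivatives of $\psi$ up to order two are now bounded on fixed boxes. Restrict to $u=s=(t_1,t_2,t_3)$ and differentiate in $t_3$ at zero. ∎

### B.3 Moments of the random directions

Let $v=v_1$. In case (LR), layer-wise singular value decomposition gives $\langle v,a\rangle=\sum_j\varsigma_j\xi_j\xi_j'$. Here the $\xi_j,\xi_j'$ are independent standard Gaussians and $\sum_j\varsigma_j^2=\|a\|^2$. The moment generating function at $1$ is $\prod_j(1-\varsigma_j^2)^{-1/2}$ when $\|a\|<1$.

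So in both cases $v$ is symmetric, and
$$
\mathbb E\langle v,a\rangle^2=\|a\|^2,\qquad \mathbb E\langle v,a\rangle^4\le9\|a\|^4,\qquad
\mathbb Ee^{\langle v,a\rangle}\le e^{\|a\|^2}\ \text{ if }\|a\|\le\tfrac12 .
$$
Put $\bar v=q^{-1}\sum_{i\ge1}v_i$. Hölder's and Bernstein's inequalities give, for $r\ge2$,
$$
\tfrac13\|a\|\le\mathbb E|a|_{\mathcal Q}\le\|a\|,\qquad
\|\langle\bar v,a\rangle\|_{L^r}\le C\big(\sqrt{r/q}+r/q\big)\|a\|.\tag{6}
$$

For a bounded deterministic set $T\subset\mathbb R^P$, define
$$
X(T)=\sup_{t\in T}\big||t|_{\mathcal Q}-\mathbb E|t|_{\mathcal Q}\big|+\sup_{t\in T}|\langle v_0,t\rangle| .
$$
Symmetrization and the contraction inequality [23, Lemma 6.3 and Theorem 4.12] bound the $L^r$ norm of the first term by four times that of $\sup_T|\langle\bar v,t\rangle|$. The vector $v_0$ is zero or has the law of $\bar v$. Hence
$$
\|X(T)\|_{L^r}\le5\,\Big\|\sup_{t\in T}|\langle\bar v,t\rangle|\Big\|_{L^r}.\tag{7}
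$$

*An ellipsoid.* Put $\Lambda=1+X(M^{1/2}\mathbb B)$. The supremum in (7) is then $\|\bar v\|_M$. Apply Minkowski's inequality in an eigenbasis of $M$, together with (6) and $k\le q$. This shows that every fixed moment of $\Lambda$ is bounded by a constant. By definition and duality,
$$
|M^{1/2}a|_{\mathcal Q}+|\langle v_0,M^{1/2}a\rangle|\le\Lambda\|a\|,\qquad
\|\mathcal Qz\|_M\le\Lambda\|z\|_\infty .\tag{8}
$$

*A set of small entropy.* Suppose $T\subset\mathbb B$ has a $2^{-j}$-net of size at most $e^{Cj(k+1)}$ for every $j\ge1$. Write each point as a telescoping sum of links between successive nets, starting at zero.

At level $j$ there are at most $e^{Cj(k+1)}$ links, each of length at most $3\cdot2^{-j}$. Bound their maximum by applying (6) with exponent $r+Cj(k+1)$. Summing over $j$ gives
$$
\|X(T)\|_{L^r}\le C\sqrt{(k+r)/q}\qquad\text{if }k+r\le q.\tag{9}
$$

### B.4 Proof of Proposition 4.2

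We separate the interpolation error, the finite-difference bias and the noise.

Fix a step $j$ and signs $\epsilon_i\in\{\pm1\}$. Put $u=q^{-1}\sum_i\epsilon_iv_i$. On the plane $z=z^j+t_1w^j+t_2\nu^j$, write $g(z)=\nabla\mathcal L(\theta+\mathcal Qz)$. Then
$$
\frac1q\sum_i\epsilon_i\Omega_i(z)=\frac{z_0}D\,\langle Du,g(z)\rangle-\frac{\sum_i\epsilon_iz_i}{qD}\,\langle Dv_0,g(z)\rangle .
$$
Both prefactors are affine in $(t_1,t_2)$ with bounded coefficients. By (8), the vectors $Du$, $Dv_0$, $\mathcal Qw^j$ and $\mathcal Q\nu^j$ have $M$-norm at most $\Lambda D$.

By Lemma B.1, the displayed function is a polynomial of degree at most $p+1$ plus a remainder of size and Lipschitz constant at most $C\Lambda^{p+1}\varepsilon D$. Apply (1) and maximize over the signs:
$$
\Big|\Omega(z^{j+1})-\Omega(z^j)-\frac1n\sum_{a,a'}c_{aa'}\Omega(z^j+aw^j+a'\nu^j)\Big|_1\le\frac{C\Lambda^{p+1}\varepsilon D}n .
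$$

Next, the noiseless central difference differs from $\Omega_i$ by at most
$$
\tfrac h2\|d_i\|_A^2\le Chn\mu D^2\big(\|v_i\|_M^2+\|v_0\|_M^2\big).
$$
Its expectation is at most $Chnk\,\varepsilon D\le C\varepsilon D$. Over $j$ steps, these two errors contribute at most $C\varepsilon Dj/n$.

The noise terms use fresh samples, so they are martingale differences. By Proposition 4.1, their accumulated mean square, averaged over coordinates, is at most
$$
\frac{Cj\sigma^2D^2}{n^2B}\le\frac{C\varepsilon^2D^2j}{n}.
$$
Since $m^0=\Omega(0)=0$, Cauchy–Schwarz completes the proof. ∎

### B.5 Proof of Proposition 4.3

We use two published bounds.

- A class of sets defined by one polynomial inequality of degree at most $p$, with $d$ real parameters, has VC dimension at most $2d\log_2(8ep)$ [24].
- Under any probability measure, a class of VC dimension $V$ has a $\delta$-net in $L^1$ of size at most $e(V+1)(2e/\delta)^V$ [25].

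*Step 1: the set of gradients.* For $e\in E$, write $\nabla\mathcal L(\theta+e)=\mathcal P(e)+R(e)$, where $\mathcal P$ is the Taylor polynomial of degree $p-1$. Then
$$
\|R(e)\|\le\varepsilon(\|e\|/D)^p,\qquad \|\nabla R(e)\|\le(\varepsilon/D)(\|e\|/D)^{p-1}.
$$
Let $T$ be the union of the two families
$$
\frac{e'+\mathcal P(e)}{\|e'+\mathcal P(e)\|}\quad(e,e'\in E),\qquad
\frac{R(e)}{\varepsilon(1+\|e\|/D)^{p+1}}\quad(e\in E),
$$
omitting zero denominators.

For the first family, consider the halfspaces $\{\xi:\langle\xi,e'+\mathcal P(e)\rangle>0\}$. They have VC dimension at most $Ck$. The Gaussian measure of the symmetric difference of two halfspaces is the angle between their normals divided by $\pi$. So this family has $\delta$-nets of size $(C/\delta)^{C(k+1)}$.

The second family is a $C/D$-Lipschitz image of $E$. Its elements have norm at most $(1+\|e\|/D)^{-1}$. Covering the ball $\|e\|\le D/\delta$ and adding the origin gives the same entropy bound. Thus (9) applies to $X=X(T)$.

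*Step 2: a pathwise inequality.* Write $\mathcal Qz=e+b$ with $e\in E$ and $b\perp E$. Its $M$-norm is at most $\Lambda D$. Likewise write $g-\nabla\mathcal L(\theta+e)=e'+b'$. For $a\perp E$,
$$
|\langle b',a\rangle|\le\|a\|_A\|b\|_A\le\Lambda\varepsilon\|a\|_M .
$$
Hence $b'\in\Lambda\varepsilon M^{1/2}\mathbb B$.

We now have $g=t+R(e)+b'$ with $t=e'+\mathcal P(e)$, and $\|g-t\|\le C\Lambda^{p+1}\varepsilon$. Apply (6) and the definition of $X$ to the first two terms, and (8) to the third. This gives
$$
|g|_{\mathcal Q}-3|\langle v_0,g\rangle|\ge(\tfrac13-3X)\|g\|-C(1+X)\Lambda^{p+1}\varepsilon .\tag{10}
$$

*Step 3: expectation.* Take $r=2+2\log n$. For large $C_0$, (9) gives $\|X\|_{L^r}\le1/(36e)$. Therefore
$$
\mathbb E[X^2\mathbf 1_{X>1/36}]\le36^{r-2}\,\mathbb EX^r\le(36n)^{-2}.
$$
Let $g_0=\nabla\mathcal L(\theta)$. We have $\|g-g_0\|\le\sqrt\beta\,\|\mathcal Qz\|_A\le n\Lambda\varepsilon$. Consequently
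$$
\mathbb E[X\|g\|]\le\tfrac1{36}\mathbb E\|g\|+\frac{\|g_0\|+Cn\varepsilon}{36n}\le\tfrac1{18}\mathbb E\|g\|+C\varepsilon .
$$
Taking expectations in (10) proves the proposition. ∎

### B.6 Proof of Theorem 4.4

Condition on the start of a block. Put $x^j=\theta+\mathcal Qz^j$ and $g^j=\nabla\mathcal L(x^j)$. From $A\preceq n\mu M$ and (8),
$$
\mathcal L(x^{j+1})\le\mathcal L(x^j)+\frac1n\langle g^j,\mathcal Qw^j\rangle+\frac{\Lambda^2\varepsilon D}{2n}.\tag{11}
$$
For $j=0$ we have $\mathcal Qw^0=Dv_0$, so the linear term has mean zero.

For $j\ge1$ we have $|z_i^j|\le z_0^j=jD/n$. The definition of $\Omega$ gives
$$
\Big|\langle v_i,g^j\rangle-\frac{m_i^j}{z_0^j}\Big|\le\frac{|\Omega_i(z^j)-m_i^j|}{z_0^j}+|\langle v_0,g^j\rangle| .
$$
For real numbers, $a\operatorname{sign}b\ge|a|-2|a-b|$. Hence
$$
\frac{\langle g^j,\mathcal Qw^j\rangle}D\le-|g^j|_{\mathcal Q}+3|\langle v_0,g^j\rangle|+\frac{2n}{jD}\,|m^j-\Omega(z^j)|_1 .
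$$
By Propositions 4.2 and 4.3, the right side has expectation at most $-\frac16\mathbb E\|g^j\|+C\varepsilon\sqrt{n/j}$.

Sum (11) and use $\sum_{j=1}^{n-1}\sqrt{n/j}\le2n$:
$$
\mathbb E\mathcal L(x^n)\le\mathcal L(\theta)-\frac D{6n}\sum_{j=1}^{n-1}\mathbb E\|g^j\|+C\varepsilon D .
$$
Telescoping over the blocks gives (3), because $n/(n-1)\le2$.

Finally take $J=\lceil\mu\Delta/\varepsilon^2\rceil$ and note that $nB\le n+\sigma^2/\varepsilon^2$. Replacing $\varepsilon$ by $\varepsilon/C$ preserves (2) and yields (4). ∎

### B.7 A smooth binary counter

Notation in B.7–B.8 is local to the lower bound.

Fix $L\ge1$ and $T=2^L-1$. The *level* of a node $t\in\{1,\dots,T\}$ is the largest $\ell$ such that $2^\ell$ divides $t$. Its children are $t^\pm=t\pm2^{\ell-1}$. This defines a binary search tree with root $2^{L-1}$, ending in half-integers, to which we assign level $-1$. The path to $t-\frac12$ turns left at $t$. If $t\ge2$, it turns right at $t-1$.

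The variable has blocks $x_\ell\in\mathbb R^{d_\ell}$ for $0\le\ell<L$. A node $t$ of level $\ell=\ell(t)$ carries a nonzero vector $u_t\in\mathbb R^{d_\ell}$.

Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a large absolute constant $r_0\ge3$, put
$$
b(x)=\sqrt{1+\|x\|^2},\qquad r_\ell=r_0(3/2)^\ell,\qquad e_0=0,\qquad e_{\ell+1}=2e_\ell+6r_\ell .
$$
Then $e_\ell\le12r_02^\ell$. Define $\chi_\ell$ by $\chi_\ell(0)=0$ and
$$
\chi_\ell'(a)=2\phi(a+1)\,[1-\phi(a+1-2r_\ell)].
$$
It vanishes for $a\le0$, has slope $2$ on $[1,2r_\ell]$, and takes values in $[0,6r_\ell]$.

For a node $t$ of level $\ell$, set
$$
a_t=2\langle u_t/\|u_t\|,x_\ell\rangle-b(x_\ell),\qquad \phi_t=\phi(a_t/r_\ell),\qquad h_t=\chi_\ell(a_t)+e_\ell\phi_t .
$$
Give the root weight one, and define $\pi_{t^-}=\pi_t(1-\phi_t)$ and $\pi_{t^+}=\pi_t\phi_t$. The weights on each level sum to one. The counter is
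$$
f(x)=\sum_\ell\big(b(x_\ell)-1\big)-\sum_{t=1}^T\pi_th_t-108\sum_{t=1}^T\pi_{t-1/2}\,\langle u_t,\nabla b(x_{\ell(t)})\rangle .\tag{12}
$$

**Lemma B.2.** Suppose $\frac12\le\|u_t\|\le2$ for all $t$. Then:

1. $f(0)-\inf f\le C2^L$.
2. $\|\nabla^jf\|\le C$ for $2\le j\le p+1$, and $\sum_t\|\nabla\pi_{t-1/2}\|\le C$.
3. If $\|\nabla f(x)\|<1/10$, then $\phi_T=1$.

*Proof.* The second sum in (12) is the value at the root of the recursion
$$
W_t=\chi_\ell(a_t)+(1-\phi_t)W_{t^-}+\phi_t(e_\ell+W_{t^+}),\tag{13}
$$
with $W=0$ at half-integers. By induction, $0\le W_t\le e_{\ell+1}$. The last term of (12) has absolute value at most $216$, and $f(0)=0$. This proves part 1. It also shows that the coefficient $e_\ell+W_{t^+}-W_{t^-}$ of $\phi_t$ in (13) is nonnegative.

*Derivatives.* For $1\le j\le p+2$ we have $\|\nabla^jb\|\le Cb^{1-j}$, uniformly in the dimension. Wherever a derivative of $\phi_t$ is nonzero, $b\ge a_t\ge r_\ell$. Hence $\|\nabla^j\phi_t\|\le Cr_\ell^{-j}$.

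Let $S_j(\ell)$ be the sum of $\|\nabla^j\pi_t\|$ over level $\ell$. Leibniz's rule gives
$$
S_j(\ell-1)\le S_j(\ell)+C\sum_{i=1}^jr_\ell^{-i}S_{j-i}(\ell),\qquad S_0=1 .
$$
Induction on $j$ and a geometric sum give
$$
S_j(\ell-1)\le Cr_\ell^{-j}\qquad(1\le j\le p+1),\tag{14}
$$
with $C$ independent of $r_0$. This bounds the derivatives of the last sum in (12).

For the second sum, note that
$$
|h_t|\le C2^\ell,\qquad \|\nabla h_t\|\le C(4/3)^\ell,\qquad \|\nabla^jh_t\|\le C\quad(2\le j\le p+1).
$$
Take $j\ge2$ derivatives of its level-$\ell$ part. By (14), the terms that differentiate $\pi_t$ have total norm at most
$$
C\big(2^\ell r_\ell^{-2}+(4/3)^\ell r_\ell^{-1}\big)\le C(8/9)^\ell,
$$
which is summable over $\ell$. The remaining term $\sum\pi_t\nabla^jh_t$ has norm at most $C$ and acts only on block $\ell$. A block-diagonal tensor of order at least two has the norm of its largest block. The same observation handles the first sum in (12), and part 2 follows.

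*Small gradients.* Suppose $\|\nabla f(x)\|<1/10$, and let $t$ be a node of level $\ell$ with $\pi_t=1$. Write $u=u_t/\|u_t\|$, $b=b(x_\ell)$, $v=x_\ell/b$ and $\zeta=\langle u,v\rangle$.

All other nodes of this level have weight zero, as do their descendants. By (13) and (14),
$$
-\nabla_{x_\ell}f=G+O(1/r_0),\qquad G=-v+\lambda(2u-v)+\frac\kappa b\,(u-\zeta v),
$$
where $\lambda\ge\chi_\ell'(a_t)\ge0$ and $\kappa=108\|u_t\|\pi_{t-1/2}\ge0$. Choose $r_0$ so that the error is at most $1/90$. Then $\|G\|<1/9$.

Since $\zeta^2\le\|v\|^2=1-b^{-2}$, we have
$$
\langle2u-v,u-v\rangle\ge(1-\zeta)(2-\zeta)\ge0,\qquad
\langle u-\zeta v,u-v\rangle\ge\frac{1-\zeta}{b^2}\ge0 .
$$
Consequently
$$
\langle G,u\rangle\ge-1+\lambda+\kappa/b^3,\qquad \langle G,u-v\rangle\ge\|v\|^2-\zeta .\tag{15}
$$

If $1\le a_t\le2r_\ell$, the first inequality gives $\|G\|\ge1$. If $a_t<1$ and $b>3$, then $\zeta<2/3$ and $\|v\|^2>8/9$, so the second gives $\|G\|>1/9$. Both cases are impossible.

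Thus either $a_t>2r_\ell$ and $\phi_t=1$, or $b\le3$ and $\phi_t=0$. In each case one child has weight one. Starting from the root, we reach a half-integer $t-\frac12$ of weight one.

If $t\le T$, the path turned left at $t$. There $b\le3$ and $\kappa\ge54$, so (15) gives $\|G\|\ge1$, a contradiction. The path therefore ends at $T+\frac12$, and $\phi_T=1$. ∎

### B.8 Proof of Theorem 4.5

Put $\mu=\mu_\varepsilon$, translate so that $\theta_0=0$, and work in an eigenbasis of $A$.

*Step 1: grouping the spectrum.* Among the indices counted by $k'$, let group $g\ge0$ contain those with
$$
2^{-g-1}\mu<\min\{\lambda_i,\mu\}\le2^{-g}\mu .
$$
If its size is $n_g$, then $k'\le\sum_g2^{-g}n_g\le2k'$. Discard the groups with $n_g<k'/4$. This removes at most $k'/2$ from the sum.

On the remaining groups, take weights $w_g$ proportional to $2^{-g}n_g$ and summing to one. Then
$$
w_g\ge2^{-g}/8,\qquad 2^{-g}n_g\ge w_gk'/2 .\tag{16}
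$$

*Step 2: the loss.* Put $\varepsilon_g=30\varepsilon\sqrt{w_g}$ and $\mu_g=c_12^{-g}\mu$. Let $L_g$ be the largest integer with $2^{L_g}\le c_2\mu_g\Delta/\varepsilon^2$. Here $c_1,c_2$ are small constants, and $C_1$ is then chosen so that $L_g\ge1$.

Place a counter $f_g$ with $L_g$ levels on the coordinates $\theta_g$ of group $g$. Give level zero $\lfloor n_g/2\rfloor$ coordinates and each other level $\lfloor n_g/(2L_g)\rfloor$. Since $L_g\le C\Upsilon$, every block has dimension at least $ck'/\Upsilon$. Define
$$
\mathcal L(\theta)=\sum_g\frac{\varepsilon_g^2}{\mu_g}\,f_g\Big(\frac{\mu_g\theta_g}{\varepsilon_g}\Big).
$$

Draw all vectors $u_t\sim\mathcal N(0,I/d_t)$ independently, where $d_t$ is the dimension of the block of node $t$. Call the draw *admissible* if all their norms lie in $[\frac12,2]$.

For an admissible draw, Lemma B.2 bounds the Hessian of group $g$ by $C\mu_g\le2^{-g-1}\mu$. It bounds the gap of that group by $C2^{L_g}\varepsilon_g^2/\mu_g\le w_g\Delta$. By (16), $\varepsilon_g\ge2^{-g/2}\varepsilon$. So the derivative of order $p+1$ has norm at most
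$$
\max_g\,C\mu_g^p/\varepsilon_g^{p-1}\le Cc_1^p\mu^p/\varepsilon^{p-1}\le\rho .
$$
Thus (A1) and (A2) hold.

*Step 3: the noise.* A sample consists of independent vectors $\xi_t\sim\mathcal N(0,I/d_t)$, one for each odd node of each group. To obtain the sampled loss, replace $u_t$ by $u_t+\varsigma\xi_t$ for odd $t$, in the linear factors of the last sum of (12) only. Here $\varsigma=c_3\sigma/\varepsilon$.

The noise is smooth and has mean zero. Before rescaling, its derivative in a direction $y$ of group $g$ has variance
$$
\frac{(108\varsigma)^2}{\lfloor n_g/2\rfloor}\sum_{t\text{ odd}}\big\|\partial_y[\pi_{t-1/2}\nabla b(x_0)]\big\|^2\le\frac{C\varsigma^2\|y\|^2}{n_g}.
$$
Take $\Sigma$ block diagonal, with block $C\varsigma^2\varepsilon_g^2I/n_g$ on group $g$. Its trace is at most $\sigma^2$ for small $c_3$. This gives (A3) and (A4).

*Step 4: an ideal experiment.* Fix the internal randomness of the algorithm. Initially every node is *closed*. The ideal oracle answers with $\phi_t$ and $h_t$ set to zero for all closed nodes.

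The *history* consists of the replies and the vectors of the open nodes. After each reply, repeat the following while possible. Select the first closed odd node $t$, in a fixed order, whose conditional mean given the history has norm at least $1/8$. Open it, and also open node $t+1$ of its group if that node exists.

For $t\ge2$, the weight $\pi_{t-1/2}$ contains the factor $\phi_{t-1}$. So the vector of a closed node enters a reply only if $t=1$ or $t-1$ is open. In particular, closed even nodes never enter a reply.

Stack the standardized vectors $\sqrt{d_t}\,u_t$ of all odd nodes into $\mathbf u$. Stack the noise of sample $j$ in the same way into $\boldsymbol\xi^j$. Each reply is a known number plus a known linear form in $\mathbf u+\varsigma\boldsymbol\xi^j$.

Let $\Pi_j$ project onto the span of the forms used so far with sample $j$, and put $\Gamma=\varsigma^{-2}\sum_j\Pi_j$. This matrix increases with time, and $\operatorname{tr}\Gamma\le N/\varsigma^2$.

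Every observation is linear in a Gaussian vector, with coefficients fixed by the earlier history. Successive Gaussian conditioning shows that the closed part of $\mathbf u$ is conditionally Gaussian. Its precision is the corresponding principal submatrix of $I+\Gamma$.

An odd node with a closed predecessor has never been measured, so its conditional mean is zero. Hence the nodes of each group open in increasing order.

*Step 5: the cost of opening nodes.* Stop when an odd node $t$ is selected, before its vector is disclosed. If it is never selected, stop at the end. Let $\mathbf m_t$ and $V_t$ be the conditional mean and covariance of $\mathbf u_t$ at this bounded stopping time.

For $S\succeq0$ we have $(I+S)^{-1}\succeq I-S$. Therefore
$$
\frac{d_t}{64}\,\mathbb P(t\text{ opens})\le\mathbb E\|\mathbf m_t\|^2=\mathbb E\operatorname{tr}(I-V_t)\le\mathbb E\operatorname{tr}\Gamma_{tt},
$$
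where $\Gamma$ is taken at the end. Summing over odd nodes gives
$$
\mathbb E\sum_{t\text{ odd and open}}d_t\le64N/\varsigma^2 .
$$

Call a group *finished* if its last node is open. By (16), a finished group contributes at least
$$
2^{L_g-1}\lfloor n_g/2\rfloor\ge c\,w_gk'\mu\Delta/\varepsilon^2
$$
to this sum. For a small enough constant in the bound on $N$, the expected total weight of the finished groups is at most $1/16$. So, with probability at least $7/8$, the unfinished groups have weight at least $1/2$.

*Step 6: agreement with the true oracle.* Consider a query or the output in the ideal experiment, and a node $t$ closed at that time. The variable $\langle u_t,\nabla b(x_{\ell(t)})\rangle$ is conditionally Gaussian, with mean at most $1/8$ and variance at most $1/d_t$. It exceeds $1/4$ with probability at most $e^{-d_t/128}$. Also $\mathbb P(\|u_t\|\notin[\frac12,2])\le2e^{-cd_t}$.

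There are at most $Ce^\Upsilon$ nodes, and $N\le k'e^{3\Upsilon}$. The union of all these events therefore has probability at most
$$
Ck'\exp(4\Upsilon-ck'/\Upsilon)\le1/8,
$$
because $k'\ge C_2\Upsilon^2$ with $C_2$ large.

Outside this union, the draw is admissible and $a_t\le0$ for every closed node at every query and at the output. By induction, the true and ideal replies agree. At the output, $\phi_T=0$ in every unfinished group. Lemma B.2 and Step 5 now show that, with probability at least $3/4$, the draw is admissible and
$$
\|\nabla\mathcal L(\widehat\theta)\|^2\ge\sum_{g\text{ unfinished}}\frac{\varepsilon_g^2}{100}\ge\frac92\,\varepsilon^2 .
$$
Average over the internal randomness. Some fixed admissible draw then has this property with probability at least $3/4$. ∎

### B.9 Proof of Corollary 4.6

Theorem 4.5 gives the lower bound, since $k'\mu_\varepsilon$ has the order of $\tau_\varepsilon$.

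For the upper bound, take $\mu=\mu_\varepsilon$. The noise condition gives $1\le\beta/\mu\le\sigma^2/\varepsilon^2$, and hence $\log n\le C\Upsilon\le Ck(\mu)$. So (2) holds with $q=O(k(\mu))$. Since $k'>0$, we also have $\mu\Delta\ge\varepsilon^2$. Then (4) is $O(\tau_\varepsilon\sigma^2\Delta\varepsilon^{-4})$.

In the two examples, $\mu_\varepsilon/\varepsilon^2\to\infty$ and $\Upsilon=O(\log(1/\varepsilon))$. For $A=\beta I$, we have $k'=k(\mu)=P$. For $\lambda_i=\beta i^{-\gamma}$, both $k'$ and $k(\mu)$ have order $(\beta/\mu)^{1/\gamma}$, so $\tau_\varepsilon$ has order $\beta^{1/\gamma}\mu^{1-1/\gamma}$. Substituting $\mu=\rho^{1/p}\varepsilon^{1-1/p}$ gives the two rates. ∎
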